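\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPAL}{\textsc{OPAL}}
\newcommand{\Shift}{\textsc{Shift}}
\newcommand{\Rec}{\textsc{Recombine}}

\begin{document}

\title{Two Evaluations per Nat: Optimal Inference-Time Scaling\\
for Diffusion Models via Noise Recombination}
\author{Claude}
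\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion sampler turns $T$ Gaussian noise vectors into a sample.
Inference-time search raises the score of that sample by spending function
evaluations on the choice of the noise. How much can the best search procedure
achieve with $B$ evaluations? We answer this question when the verifier returns
values, but no gradients, of the soft value function. Our benchmark is the
reward frontier $R(k)$, the largest expected score of any distribution within
$k$ nats of relative entropy from the base sampler. First, for every sampler
and every Lipschitz score, one forward pass with $B$ expected evaluations
attains $R((\frac12-o(1))B)$, once $B$ exceeds $T$ by a polylogarithmic factor.
The bound is free of the dimension, and the Lipschitz constant enters only
through its logarithm. In comparison, keeping the best of several independent
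candidates at each step is confined to $R(T\log(B/T))$ under any schedule.
Second, the constant $\frac12$ is optimal in the worst case over all adaptive
procedures. In particular, the minimax cost of reaching the top $1/n$ of the
score distribution is $(2+o(1))\log n$ evaluations. Third, procedures that only
select among base draws, including tree search, particle methods, and
backtracking, are limited to $R(0.203B)$ even for linear scores. The guarantee
extends to regular verifiers with small total Bellman defect. It is attained by
an explicit algorithm that recombines candidate noises at random review times.
\end{abstract}

\medskip
\noindent\textbf{Key words:} computational budget allocation; diffusion models;
inference-time scaling; derivative-free search; relative entropy; query
complexity

\section{Introduction}\label{sec:intro}

Diffusion models generate a sample through a sequence of denoising steps, each
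driven by a fresh Gaussian vector \citep{ho2020,song2021}. A user who can score
samples may improve them without retraining by searching over these vectors
\citep{ma2025,ramesh2025}. The search consults a \emph{verifier}, a black box
that rates a partial trajectory, and each consultation costs one
\emph{function evaluation}. Many procedures of this kind are in use, among them
stepwise selection, local perturbation, particle resampling, and tree search.

\citet{cao2026} formulate the noise trajectory search problem: maximize the
expected final score with a budget of $B$ evaluations. For a given local search
operator, they expand the gain at each step to leading order in the step size
and allocate the budget by water-filling. They leave open how to account for
the effect of one step on later steps, when backtracking or a change of
operator helps, and how to solve the unrestricted decision problem. Behind
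these questions lies a more basic one: at what rate can computation be
converted into quality?

We determine the optimal worst-case rate. Since scores have arbitrary units, we
measure quality by the \emph{reward frontier} $R(k)$, the best expected score
among distributions whose relative entropy from the base sampler is at most
$k$. This is the frontier that entropy-regularized fine-tuning aims for. We
take the verifier to be the soft value function, the usual ideal in
derivative-free guidance \citep{li2024}, and we allow it to be queried part way
through a step. This verifier is stronger than the plug-in score of
\citet{cao2026}. Remark~\ref{rmk:verifier} explains why some strengthening is
needed.

There are four main results.

First, two evaluations per nat suffice. A single forward pass attains $R(k)$
with $(2+\epsilon)k+O(T\ell^3\epsilon^{-4})$ expected evaluations, where $\ell$
is the logarithm of a Lipschitz constant (Theorem~\ref{thm:main} and
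Corollary~\ref{cor:budget}). The result concerns the true final score. It needs
no small step size, concavity, or coverage condition, and the count does not
depend on the dimension. The output also stays close to the reward-tilted
distribution.

Second, two evaluations per nat are necessary in the worst case, even for
procedures that backtrack and choose their noise arbitrarily
(Theorem~\ref{thm:lower}). As a consequence, the quality level that best-of-$n$
sampling reaches with $n$ trajectories has minimax cost $(2+o(1))\log n$
(Corollary~\ref{cor:minimax}).

Third, selection cannot attain this rate. Already for linear scores, every
procedure that grows a tree of base draws and returns one of its paths needs
more than $4.9$ evaluations per nat (Proposition~\ref{prop:selection}).

Fourth, verifier errors add rather than compound. For a regular verifier with
total Bellman defect $\cE$, the cost bound rises by $O(\cE\ell/\epsilon)$
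(Theorem~\ref{thm:inexact}). Table~\ref{tab:rates} collects the rates.

\begin{table}[t]
\centering
\caption{Expected final score with $B$ evaluations. The first two rows are
elementary (Section~\ref{sec:frontier}). The fourth row assumes
$B/(T\ell^3)\to\infty$.}
\label{tab:rates}
\small
\begin{tabular}{lll}
\toprule
Procedure & Expected score & Scope\\
\midrule
Best of $B$ trajectories & $\le R(\log B)$ & Every instance\\
Best of $K_t$ draws at step $t$, any schedule & $\le R(T\log(B/T))$ & Every instance\\
Any selection procedure & $\le R(0.203B)$ & Linear scores\\
\OPAL{} (this paper) & $\ge R((\frac12-o(1))B)$ & Every instance\\
Any procedure & $\le R(B/2)+o(1)$ & Worst case, $d\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Literature}\label{sec:related}

\emph{Inference-time search for diffusion models.} Selection and resampling
methods include those of \citet{li2024}, \citet{ma2025}, and
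\citet{singhal2025}. The closest algorithmic precedent is \citet{yeh2025}, who
form a score-weighted combination of candidate noises and show that it improves
the reward when truncation errors are neglected. \citet{zhu2026} choose between
two symmetric proposals according to their values and recover the optimal
guidance drift as the step size vanishes. Our subject is the least number of
evaluations that any such method needs.

\emph{Query complexity of tilted sampling.} With exact values, stepwise
rejection sampling has cost proportional to the horizon times the largest
one-step density ratio \citep{rohatgi2025}. That ratio is infinite for a
Gaussian shift. \citet{rohatgi2025}, \citet{golowich2026}, and \citet{jeon2026}
analyze backtracking and particle methods under coverage or density-moment
conditions. They obtain accuracy in total variation and tolerate rougher
verifiers than we do. When only a $G$-Lipschitz terminal log-weight on Gaussian
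space can be queried, about $G^2$ values suffice in the concave case
\citep{gopi2022}, and the optimal order in general is $Ge^{G^2/8}$
\citep{vence2026}. We know of no earlier bound that is linear in the relative
entropy gained, with the optimal constant, for general scores.

\emph{Evolution strategies.} Both of our constants have appeared as progress
rates for the sphere function in high dimension: $0.202$ for the $(1+1)$
strategy \citep{rechenberg1973} and $\frac12$ for optimally weighted
recombination \citep{arnold2006}. Those are calculations for particular
algorithms on one objective. Here $\frac12$ is attained on every instance, and
both constants are limits for entire classes of procedures.

\emph{Tools.} We use the representation of relative entropy by the energy of a
drift \citep{follmer1985,lehec2013}, the optimistic gradient correction of
\citet{popov1980}, and the fact that Poisson arrivals see time averages
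\citep{wolff1982}. Random evaluation times are also used in Langevin sampling
\citep{shen2019}.

\medskip
\noindent\emph{Organization.} Section~\ref{sec:model} sets up the model.
Section~\ref{sec:levels} introduces the local operator and the scheduler.
Section~\ref{sec:analysis} states the scaling law, and
Section~\ref{sec:algorithm} gives the algorithm that attains it.
Section~\ref{sec:conclusion} discusses limitations. Appendix~\ref{app:upper}
proves the guarantees, and Appendix~\ref{app:lower} proves the limits.

\section{Model and Problem Formulation}\label{sec:model}

Logarithms are natural, $\gamma=\cN(0,I_d)$, and $C$ denotes a universal
constant whose value may change between occurrences.

\subsection{Diffusion Samplers as Maps of Gaussian Noise}

A sampler consumes vectors $\xi_1,\ldots,\xi_T\in\R^d$, which we index in the
order of use, counting the initial latent as one of them. Under base sampling,
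$\xi=(\xi_1,\ldots,\xi_T)$ has law $P=\gamma^{\otimes T}$. We write $f(\xi)$
for the score of the final sample. The network, the noise schedule, the prompt,
and the quality criterion are all absorbed into $f$.

\begin{assumption}\label{asm:lip} (Lipschitz score.)
The function $f$ is $L$-Lipschitz in each argument $\xi_t$, for some
$L<\infty$.
\end{assumption}

Only $\log L$ will enter the budget, so $f$ may be a very sharp approximation
of a discontinuous score. For $\beta>0$, define the tilted law and its
log-density by
\[
 Z_\beta:=\E_P e^{\beta f},\qquad
 \iota:=\beta f-\log Z_\beta,\qquad
 dQ_\beta:=e^{\iota}\,dP .
\]

\subsection{Verifier and Budget}

We regard $\xi_t$ as the endpoint of a Brownian motion on $[0,1]$. For an Euler
sampler, its position $y$ at time $r$ determines the interpolated latent at an
intermediate noise level.

\begin{definition}\label{def:verifier} (Soft verifier.)
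For $r\in[0,1]$, $y\in\R^d$, and a history $\xi_{<t}$, the soft verifier
returns
\[
 \Psi_t(r,y\mid\xi_{<t}):=\log\E\exp\Bigl(\beta
 f\bigl(\xi_{<t},\,y+\sqrt{1-r}\,z_t,\,z_{t+1},\ldots,z_T\bigr)\Bigr),
\]
where $z_t,\ldots,z_T$ are independent with law $\gamma$.
\end{definition}

\begin{definition}\label{def:procedure} (Search procedure and budget.)
A search procedure queries the verifier at adaptively chosen arguments and
returns a noise sequence $\xi^*$. It may be randomized. Each query returns one
number and counts as one function evaluation. We write $N$ for the number of
evaluations. A budget $B$ is \emph{hard} if $N\le B$ and \emph{expected} if
$\E N\le B$.
\end{definition}

The $T$ network passes that turn $\xi^*$ into a sample are common to all
procedures and are not counted. The gain in verifier value at step $t$ is
\[
 \iota_t:=\Psi_t(1,\xi_t\mid\xi_{<t})-\Psi_t(0,0\mid\xi_{<t}),
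 \qquad\text{and}\qquad \textstyle\sum_t\iota_t=\iota .
\]

\begin{remark}\label{rmk:verifier} (Role of the soft verifier.)
A plug-in verifier scores a point prediction of the final sample. For $T=1$ it
supplies only values of $f$. \citet{vence2026} hides the high scores in a
spherical cap and shows that finding them from such values takes exponentially
many queries. A general law therefore needs a more informative verifier. In the
linear-Gaussian model of \citet{cao2026}, the soft verifier is $\beta$ times
the plug-in score plus a function of $(t,r)$. Our algorithm uses only
differences at a common $(t,r)$, so in that model it runs on the plug-in score.
\end{remark}

\subsection{The Reward Frontier}\label{sec:frontier}

The search problem is to maximize $\E f(\xi^*)$ subject to the budget. We
compare this value with
\[
 R(k):=\sup\{\E_Q f:\ \KL(Q\,\|\,P)\le k\},\qquad k\ge0 .
\]
The Gibbs variational principle gives
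\begin{equation}\label{eq:gibbs}
 \beta R(k)\le\log Z_\beta+k\qquad\text{for all }\beta>0 .
\end{equation}
A point chosen from $K$ independent draws has density at most $K$ with respect
to the law of one draw. Hence best-of-$n$ sampling scores at most $R(\log n)$.
Likewise, if step $t$ keeps one of $K_t$ independent draws, with $K_t$ fixed on
arrival and $\sum_tK_t\le B$, the relative entropy is at most
$\E\sum_t\log K_t\le T\log(B/T)$.

\section{A Two-Level Decomposition}\label{sec:levels}

As in \citet{cao2026}, a local operator turns evaluations into a noise vector,
and a scheduler decides when to call it. We replace both components.

\subsection{Local Recombination Operator}

A \emph{probe} of an unknown vector $\theta\in\R^d$ is a number
$\langle\theta,z\rangle$ for a chosen $z$. When $\theta$ is a gradient of the
verifier, a finite difference supplies a probe for one new evaluation. Given a
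target length $m\ge0$, the operator $\Rec(\theta,m)$ acts as follows.
\begin{enumerate}
\item Draw a count $K\ge2$ and an angle $\vartheta$ from a law $\pi_m$, under
which $\vartheta=0$ unless $K=2$.
\item Draw $z_1,\ldots,z_K$ independently from $\gamma$, and probe
$Y_j=\langle\theta,z_j\rangle$.
\item Let $\Lambda\in\R^K$ be the unit vector $Y/\|Y\|$ rotated by $\vartheta$,
and return $\sum_j\Lambda_jz_j$. If $Y=0$, use a fixed unit vector in place of
$Y/\|Y\|$.
\end{enumerate}

\begin{lemma}\label{lem:recombine} (Exact Gaussian shifts from probes.)
The laws $\pi_m$ can be chosen so that the following hold.
\begin{enumerate}
\item[(i)] For every $\theta\ne0$, the output has law
$\cN(m\theta/\|\theta\|,I_d)$.
\item[(ii)] $\E K\le m^2+3$, $\E(K-m^2)_+\le2m+3$, and $\E K^2\le C(1+m^4)$.
\item[(iii)] The map $m\mapsto\pi_m$ is continuous in total variation. Under
$\pi_0$ we have $K=2$, and the output has law $\gamma$ whatever the probes
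return.
\end{enumerate}
\end{lemma}

A Gaussian shift of length $m$ has relative entropy $m^2/2$. The lemma produces
it with about $m^2$ probes, whereas selection needs at least $e^{m^2/2}$ draws.

To shift by $\theta$ itself we must estimate its length. The operator
$\Shift(\theta)$ takes $n_0$ pilot probes along independent directions
$z'_j\sim\gamma$, sets
\[
 m:=\sqrt{\pi/2}\;\frac1{n_0}\sum_{j=1}^{n_0}|\langle\theta,z'_j\rangle|
   =\rho\,\|\theta\|,
\]
and returns $\Rec(\theta,m)$. The law of $\rho$ does not depend on $\theta$; if
$\theta=0$, we let $\rho$ be an independent variable with that law. Thus
\begin{equation}\label{eq:shift}
 \Shift(\theta)\mid\rho\ \sim\ \cN(\rho\theta,I_d),\qquad
 \E\rho=1,\qquad \nu:=\operatorname{Var}\rho\le1/n_0 .
\end{equation}

\subsection{Global Scheduler}

Within a step, the tilted law is generated by
$dX=\nabla\Psi_t(r,X)\,dr+dW$, and its relative entropy is
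$\frac12\E\int\|\nabla\Psi_t\|^2dr$ \citep{follmer1985}. By \eqref{eq:shift},
following a fixed gradient $g$ for time $s$ takes about $s\|g\|^2$ probes. This
suggests a price of two evaluations per nat, provided the gradient rarely needs
to be refreshed. But the gradient can change completely in time of order
$(\beta L)^{-2}$. Refreshing it that often would cost order $(\beta L)^2$
evaluations, however little is gained.

The scheduler avoids this cost in two ways. It reviews the gradient at Poisson
times, so that the gradient changes it sees are an unbiased sample of those
that occur between reviews. At each review it also makes a small extra move
along the change it has just seen. Section~\ref{sec:algorithm} gives the
details.

\section{Analysis of the Optimal Scaling Law}\label{sec:analysis}

\subsection{The Achievable Rate}

Throughout, $G$ is any number with $G\ge\max\{e,\beta L\}$, and $\ell:=\log G$.

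\begin{theorem}\label{thm:main} (Two evaluations per nat.)
Let Assumption~\ref{asm:lip} hold, and fix $\beta>0$ and
$\epsilon,\zeta\in(0,1]$. There is a search procedure, depending only on
$(d,T,G,\epsilon,\zeta)$, that makes one forward pass and has the following
properties. Here $N_t$ is its number of evaluations at step $t$, the functions
$\iota_t$ and $\iota$ are evaluated at its output $\xi^*$, and
$\Gamma:=\E\iota$.
\begin{enumerate}
\item[(i)] \emph{Allocation.} For every $t$,
$\E(N_t-2\iota_t)_+\le\epsilon\,\E\iota_t+C\ell^3\epsilon^{-4}$. Hence
\[
 \E(N-2\iota)_+\le\epsilon\Gamma+CT\ell^3\epsilon^{-4}.
\]
\item[(ii)] \emph{Fidelity.} We have $\Gamma\ge-9T$. The law of $\xi^*$ is
within total variation $\zeta$ of a law $\mu$ with
$\KL(\mu\,\|\,Q_\beta)\le\epsilon\Gamma+CT$.
\item[(iii)] \emph{Score.} Whenever the argument of $R$ is nonnegative,
\[
 \E f(\xi^*)\ \ge\ R\Bigl(\frac{\E N-CT\ell^3\epsilon^{-4}}{2+\epsilon}\Bigr).
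\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:upper} contains the proof. Its central step is a comparison
of two bounds on $\Gamma$. The extra moves gain more value than stale gradients
lose, while their entropy cost nearly cancels by telescoping. Large gradient
changes would therefore let the procedure gain more value than its relative
entropy allows. So the changes must be small on average along the procedure's
own trajectory, although they need not be small elsewhere.

Part~(i) answers the allocation question for nonlinear dynamics. Up to the
error terms, a step receives at most twice as many evaluations as the nats of
value that it adds. Part~(ii) shows that the score is not obtained by leaving
the model's distribution: the distance from the ideal tilt is a small fraction
of the information gained. The parameter $\beta$ sets how much is spent, and
the next result converts it into a budget.

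\begin{corollary}\label{cor:budget} (Prescribed budgets.)
Let Assumption~\ref{asm:lip} hold.
\begin{enumerate}
\item[(i)] \emph{Expected budget.} Fix $k,\bar\beta>0$ and $\epsilon\in(0,1]$,
and let $G=\max\{e,\bar\beta L\}$. For each instance, some random choice
between at most two values of $\beta\le\bar\beta$ gives
\[
 \E N\le(2+\epsilon)k+CT\ell^3\epsilon^{-4},\qquad
 \E f(\xi^*)\ge R(k)-(k+9T)/\bar\beta .
\]
\item[(ii)] \emph{Hard budget.} Suppose $P(f\ge q)\ge1/n$ with $n>1$, and fix
$\delta>0$ and $\alpha\in(0,1)$. Use the soft verifier of $\min\{f-q,0\}$ with
$\beta=2(\log n+9T)/(\alpha\delta)$. Then a procedure with hard budget
\[
 2\log n+\frac C\alpha\Bigl((T\ell^3)^{1/5}(\log n)^{4/5}+T\ell^3\Bigr)
\]
achieves $f(\xi^*)\ge q-\delta$ with probability at least $1-\alpha$.
\end{enumerate}
\end{corollary}

Since $\bar\beta$ and $1/\delta$ enter the budgets only through $\ell$, the
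score tolerances are cheap to reduce.

\subsection{The Limit of Adaptive Search}

Let $\Pi$ be the projection onto the ball of radius $\sqrt d$. For a unit
vector $w$, define the $1$-Lipschitz score
$f_w(\xi):=\langle w,\Pi\xi_1\rangle$. The projection removes any advantage
from inflating the norm of the noise. The frontier of $f_w$ does not depend on
$w$.

\begin{theorem}\label{thm:lower} (Optimality of the constant.)
Let $w$ be uniform on the unit sphere and unknown to the procedure. Allow the
procedure to query the soft verifier of $\varphi\circ f_w$, for any Lipschitz
$\varphi$ and any $\beta$ that it chooses. Fix $B$ and let $d\to\infty$. Then
$R(k)\to\sqrt{2k}$, and the following bounds hold uniformly over procedures.
\begin{enumerate}
\item[(i)] If $\E N\le B$, then $\E f_w(\xi^*)\le\sqrt B+o(1)=R(B/2)+o(1)$.
\item[(ii)] If $N\le B$ for an integer $B$, then
$\Pr(f_w(\xi^*)\ge x)\le\Pr(\chi^2_{B+1}\ge x^2)+o(1)$ for every $x>0$.
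\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, is a standard hidden-direction
argument. The theorem places no restriction on how queries are chosen. It
follows that backtracking and switching operators cannot improve the worst-case
leading constant. They may still help on particular instances.

\begin{corollary}\label{cor:minimax} (Minimax cost of best-of-$n$ quality.)
Fix $T$, $L>0$, $\delta>0$, and $\alpha\in(0,1)$. Consider all pairs $(f,q)$
satisfying Assumption~\ref{asm:lip} and $P(f\ge q)\ge1/n$, with access to the
soft verifiers of $\min\{f-q,0\}$. Let $B^*(n)$ be the least hard budget with
which, in each dimension, one procedure achieves
$\Pr(f(\xi^*)\ge q-\delta)\ge1-\alpha$ for all such pairs. Then
\[
 B^*(n)=(2+o(1))\log n\qquad\text{as }n\to\infty .
\]
\end{corollary}

\subsection{The Value of Recombination}

A \emph{selection procedure} grows a tree of partial trajectories. Each draw
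costs one evaluation and extends an existing node by fresh base noise, over a
stretch chosen before the draw. The stretch may be a fraction of a step or
several steps. The output is a complete path of the tree. This class contains
beam search, tree search with backtracking, and particle methods with base
proposals.

\begin{proposition}\label{prop:selection} (Limit of selection.)
Let $f(\xi)=\sum_t\sigma_t\langle w,\xi_t\rangle$ with $\|w\|=1$. Every
selection procedure with at most $B$ expected draws, even one that knows $f$,
satisfies
\[
 \E f(\xi^*)\le R(c_*B),\qquad
 c_*:=2\max_{x\ge0}\,x\,\E(Z-x)_+=0.2024\ldots,\quad Z\sim\cN(0,1).
\]
\end{proposition}

See Appendix~\ref{app:lower} for the proof. On these instances, even selection
with freely chosen step sizes needs about $2.47$ times the budget of
Theorem~\ref{thm:main} when the budget is large.

\subsection{Extension to Inexact Verifiers}

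The analysis uses only the following properties of the verifier.

\begin{assumption}\label{asm:inexact} (Regular verifier.)
The verifier returns jointly measurable functions $\Psi_t(r,y\mid\xi_{<t})$.
For every history they are continuous on $[0,1]\times\R^d$, of class $C^{1,2}$
for $r<1$, and satisfy the following conditions.
\begin{enumerate}
\item[(A1)] \emph{Regularity.} $\|\nabla\Psi_t\|\le G$ and
$\nabla^2\Psi_t\succeq-I_d/(1-r)$. Moreover,
$\|\nabla^2\Psi_t\|_{\mathrm{op}}\le H$ for $r\le1-G^{-2}$, with a known
$H<\infty$.
\item[(A2)] \emph{Defect within steps.}
$\bigl|\partial_r\Psi_t+\frac12\operatorname{tr}\nabla^2\Psi_t
+\frac12\|\nabla\Psi_t\|^2\bigr|\le e_t(r)$.
\item[(A3)] \emph{Defect between steps.}
$|\Psi_t(1,\xi_t\mid\xi_{<t})-\Psi_{t+1}(0,0\mid\xi_{\le t})|\le e'_t$, where
$\Psi_{T+1}:=\beta f$.
\end{enumerate}
The total Bellman defect is $\cE:=\sum_t(\int_0^1e_t+e'_t)<\infty$.
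\end{assumption}

\begin{theorem}\label{thm:inexact} (Additive effect of verifier error.)
Let Assumptions~\ref{asm:lip} and~\ref{asm:inexact} hold. The procedure of
Theorem~\ref{thm:main}, which may now also depend on $H$, satisfies
\[
 \E(N-2\iota)_+\le\epsilon\Gamma+CT\ell^3\epsilon^{-4}+C\cE\ell/\epsilon,
 \qquad
 \KL(\mu\,\|\,Q_\beta)\le\epsilon\Gamma+C(T+\cE),
\]
for some $\mu$ within total variation $\zeta$ of the output law.
Theorem~\ref{thm:main}(iii) holds with $C\cE\ell/\epsilon$ also subtracted from
$\E N$.
\end{theorem}

The optimal rate thus survives any total defect of order $o(B/\ell)$.

\section{The \OPAL{} Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:opal}, which we call \OPAL{} (Optimistic Poisson
ALlocation), produces the noise for one step. It is run for $t=1,\ldots,T$ in
turn, with $\Psi(r,y):=\Psi_t(r,y\mid\xi^*_{<t})$. For $\epsilon\le1/5$, its
parameters are
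\[
 \eta:=\epsilon^2/\ell,\qquad \lambda:=4/\eta,\qquad
 \omega:=1/(\lambda G^2),\qquad n_0:=\lceil1/\eta\rceil .
\]
In particular $\nu\le\eta\le1/25$.

\subsection{Review Times}

Let $E_1,E_2,\ldots$ be independent exponential variables of rate $\lambda$,
and put
\begin{equation}\label{eq:clock}
 \tau_i:=1-\exp\bigl(-E_1-\cdots-E_i-(i-1)\omega\bigr).
\end{equation}
Keep the $I$ times that satisfy $\tau_i\le1-G^{-2}$, and reset $\tau_{I+1}:=1$.
On the scale $\log\frac1{1-r}$, this is a Poisson clock that pauses for
$\omega$ after each review. The pause prevents extremely short intervals, over
which a shift would be expensive.

\subsection{Recombination and Correction}

Write $g_i:=\nabla\Psi(\tau_i,y_i)$ for the gradient at review $i$, and
$g_0:=0$. The algorithm never computes these vectors. It probes them through
\begin{equation}\label{eq:fd}
 \langle g_i,z\rangle\approx
 \frac{\Psi(\tau_i,y_i+hz)-\Psi(\tau_i,y_i)}{h}
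\end{equation}
with a small radius $h$, storing the base values $\Psi(\tau_i,y_i)$. A probe of
$g_i$ costs one evaluation, and a probe of $g_i-g_{i-1}$ costs at most two. The
radius depends on $d$, but the bound on the number of evaluations does not.

\begin{algorithm}[ht]
\caption{\OPAL{} at one denoising step}\label{alg:opal}
\begin{enumerate}
\item Draw the review times \eqref{eq:clock}, and draw
$y_1\sim\cN(0,\tau_1I_d)$.
\item For $i=1,\ldots,I$, with $s_i:=\tau_{i+1}-\tau_i$ and
$D_i:=g_i-g_{i-1}$:
\begin{enumerate}
\item Follow the gradient:
$U_i\gets\Shift\bigl(\sqrt{s_i/(1-2\epsilon)}\;g_i\bigr)$.
\item Correct along its change:
$U'_i\gets\Shift\bigl(\eta(1-\tau_i)D_i/\sqrt{\epsilon s_i}\bigr)$.
\item Draw $U''_i\sim\gamma$ and set
$y_{i+1}\gets y_i+\sqrt{(1-2\epsilon)s_i}\,U_i
+\sqrt{\epsilon s_i}\,(U'_i+U''_i)$.
\end{enumerate}
\item Return $\xi_t^*:=y_{I+1}$.
\end{enumerate}
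\end{algorithm}

The three variances in line 2(c) add up to $s_i$. The error in estimating the
gradient therefore serves as the noise that the sampler must inject anyway.
This is why the dimension does not appear in the cost.

\section{Concluding Remarks}\label{sec:conclusion}

With a soft verifier, inference-time search has a sharp worst-case price of two
function evaluations per nat. One forward pass achieves this price on every
instance. Rescheduling stepwise selection cannot reach it, and neither can
selection over an arbitrary tree.

Three limitations remain. First, the verifier must be exact, or regular with a
small Bellman defect. We do not know whether the constant $2$ survives
arbitrary errors of constant size in its values. Second, the overhead
$CT\ell^3\epsilon^{-4}$ is not optimized. The law describes budgets well above
$T$, and we have not tested the algorithm numerically. Third,
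Theorem~\ref{thm:main}(ii) does not make the output close to $Q_\beta$ in total
variation. The optimal constant for that stronger goal is open.

\appendix

\section{Proofs of the Guarantees}\label{app:upper}

\subsection{The Operator and the Verifier}

\begin{proof}[Proof of Lemma~\ref{lem:recombine}]
We use a signed version of the classical expansion of a noncentral chi-square
law as a mixture of central ones. With $\phi$ the standard normal density,
\[
 \phi(x-m)=e^{-m^2/2}\phi(x)e^{-m|x|}
 +2e^{-m^2/2}\phi(x)\sinh(mx)\mathbf 1\{x>0\}.
\]
Let $Z\sim\cN(0,1)$ and $c_m:=|Z|/\sqrt{Z^2+m^2}$. Since
$\E e^{-a^2/(2Z^2)}=e^{-|a|}$, the first term equals
$e^{-m^2/2}\E\phi(x/c_m)$. It is thus a mixture of the laws $\cN(0,c_m^2)$,
with weight $e^{-m^2/2}c_m$ against the law of $Z$. Expanding $\sinh$ shows
that the second term is a mixture of the chi laws $\chi_{2j+2}$, $j\ge0$, with
weights $\sqrt{2/\pi}\,e^{-m^2/2}m^{2j+1}2^jj!/(2j+1)!$.

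To define $\pi_m$, draw a component of the whole mixture. For $\chi_{2j+2}$,
set $K=2j+2$ and $\vartheta=0$. For $\cN(0,c^2)$, set $K=2$ and
$\vartheta=\pm\arccos(c\cos\Theta)$, with a fair sign and a uniform angle
$\Theta$. Because $\chi_2\cos\Theta\sim\cN(0,1)$, the variable
$V:=\chi_K\cos\vartheta$ has law $\cN(m,1)$.

\emph{Part (i).} Let $\bar\theta=\theta/\|\theta\|$. The component of the
output along $\bar\theta$ is
$\langle\Lambda,Y\rangle/\|\theta\|=(\|Y\|/\|\theta\|)\cos\vartheta$, which has
the law of $V$. The components of the $z_j$ orthogonal to $\bar\theta$ are
independent of $(K,\vartheta,Y)$, and $\|\Lambda\|=1$. Their combination is
therefore standard Gaussian on $\bar\theta^\perp$ and independent of the first
component.

\emph{Part (ii).} If $K>2$, then $\E[V^2\mid K,\vartheta]=K$. So
$K\le2+\E[V^2\mid K,\vartheta]$ always. The three bounds follow from Jensen's
inequality and $V\sim\cN(m,1)$.

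\emph{Part (iii).} The mixture weights are continuous in $m$ and have total
mass one. The law of $c\cos\Theta$ has a density, so it is continuous in total
variation for $c>0$. Scheff\'e's lemma gives the continuity of $\pi_m$. At
$m=0$ we have $K=2$ and $\vartheta$ uniform. Then $\Lambda$ is uniform on the
circle and independent of $(z_1,z_2)$, so the output has law $\gamma$.
\end{proof}

\begin{lemma}\label{lem:soft} (Regularity of the soft verifier.)
Under Assumption~\ref{asm:lip}, the soft verifier satisfies
Assumption~\ref{asm:inexact} with $\cE=0$ and with $H$ depending only on
$(d,G)$.
\end{lemma}

\begin{proof}
The logarithm of an average of exponentials of $G$-Lipschitz functions is
$G$-Lipschitz. The function $e^{\Psi_t}$ is a Gaussian convolution and solves
the backward heat equation, which gives (A2) with $e_t=0$. The tower property
gives (A3) with $e'_t=0$. Differentiating the convolution twice yields
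$\nabla^2\Psi_t=(\Sigma-I_d)/(1-r)$, where $\Sigma$ is the covariance of $z$
under the law proportional to $e^{\Psi_t(1,y+\sqrt{1-r}z)}\gamma(dz)$. Finally,
$\Sigma\succeq0$ and
$\operatorname{tr}\Sigma\le
\E_\gamma[\|z\|^2e^{G\|z\|}]/\E_\gamma e^{-G\|z\|}$.
\end{proof}

\subsection{One Step with Exact Probes}\label{app:step}

In this subsection the probes are exact, and we fix a step and its history. We
work under (A1) and (A2) and drop the index $t$. Put $\psi:=\Psi(1,\cdot)$ and
\[
 \jmath:=\psi(y_{I+1})-\log\!\int e^\psi d\gamma,\qquad
 \kappa:=8+2\int_0^1e(r)\,dr,\qquad
 J:=\E\jmath+\kappa .
\]
For the soft verifier, $\jmath=\iota_t$ and $\kappa=8$. For a Brownian motion
$W$, It\^o's formula shows that $\psi(W_1)-\Psi(0,0)$ differs by at most
$\int e$ from $\int\langle\nabla\Psi,dW\rangle-\frac12\int\|\nabla\Psi\|^2dr$.
The exponential of the latter has mean one, because $\nabla\Psi$ is bounded.
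Hence
\begin{equation}\label{eq:root}
 \Bigl|\log\!\int e^\psi d\gamma-\Psi(0,0)\Bigr|\le\int_0^1e(r)\,dr .
\end{equation}

\emph{A continuous-time representation.} Let $\rho_i,\rho'_i$ be the factors in
\eqref{eq:shift} for the two calls at review $i$. Given the whole clock and all
earlier reviews, they are independent with a fixed law. Given these factors as
well, the residual
\[
 y_{i+1}-y_i-\rho_is_ig_i-\rho'_i\eta(1-\tau_i)D_i
\]
has law $\cN(0,s_iI_d)$. So the clock, the factors, and the normalized
residuals are mutually independent. By inserting independent Brownian bridges,
we realize $y_1$ and the residuals as the increments of a Brownian motion $W$
that is independent of the clock and the factors.

Set $g(r):=g_i$ and $a(r):=\rho_ig_i$ on $[\tau_i,\tau_{i+1})$, and let both
vanish before $\tau_1$. Define
\[
 X_r:=W_r+\int_0^ra(r')\,dr'+\sum_{i\le I:\,\tau_i\le r}\rho'_i\eta(1-\tau_i)D_i,
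 \qquad u(r):=\nabla\Psi(r,X_{r-}).
\]
Then $X_{\tau_i-}=y_i$, $u(\tau_i)=g_i$, and $X_1=y_{I+1}$. We use the
filtration that reveals $W$ and the reviews as they occur, with
$\rho_i,\rho'_i$ revealed at $\tau_i$. Below, sums run over $i\le I$ and time
integrals over $[0,1]$. Put
\[
 b(r):=a(r)+\eta\sum_{\tau_i\le r}\rho'_iD_i,
 \qquad\text{so that}\qquad X_1=W_1+\int b .
\]
The drift $b$ spreads each jump evenly over the remaining time. The analysis
compares
\[
 A:=\E\!\int\|g\|^2,\qquad
 S:=\E\sum_i\eta(1-\tau_i)\|D_i\|^2,\qquad
 k:=\tfrac12\E\!\int\|b\|^2 .
\]
All three are finite, because $\|g_i\|\le G$ and $I\le1+2\ell/\omega$.

\begin{lemma}\label{lem:energy} (Energy comparison.)
We have $0\le A\le3J$, $\E\jmath\le k$, and
$\KL(\mathrm{Law}(X_1)\,\|\,\gamma)\le k$. Moreover,
\begin{equation}\label{eq:squeeze}
 (k-\E\jmath)+S/8\ \le\ 12\eta J+\kappa .
\end{equation}
\end{lemma}

\begin{proof}
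\emph{Step 1: Reviews see time averages.} Call $r$ active if $r\le1-G^{-2}$ and
the clock is not pausing. Reviews have intensity $\lambda/(1-r)$ at active
times and zero otherwise. The process $u(r)-g(r-)$ is predictable and equals
$D_i$ at $\tau_i$. The compensation formula and $\eta\lambda=4$ give
\[
 S=4\,\E\!\int_{\text{active}}\|u-g\|^2 .
\]
The same formula gives $\E\sum_i(1-\tau_i)\le\lambda$. The pause after $\tau_i$
has length at most $\omega(1-\tau_i)$, so the inactive set has expected length
at most $G^{-2}+\omega\lambda=2G^{-2}$. Since $\|u-g\|^2\le4G^2$,
\begin{equation}\label{eq:pasta}
 \E\!\int\|u-g\|^2\le S/4+8 .
\end{equation}

\emph{Step 2: A lower bound on the gain.} It\^o's formula, (A2), and
\eqref{eq:root} give
\[
 \E\jmath\ge\E\!\int\bigl(\langle a,u\rangle-\tfrac12\|u\|^2\bigr)
 +\E\sum_i\bigl(\Psi(\tau_i,X_{\tau_i})-\Psi(\tau_i,y_i)\bigr)-2\!\int e .
\]
The first integrand equals $\frac12\|a\|^2-\frac12\|u-a\|^2$, which is at least
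$\frac12\|a\|^2-\|a-g\|^2-\|u-g\|^2$. Since $\rho_i$ is independent of $g_i$
and the clock, $\E\int\|a\|^2=(1+\nu)A$ and $\E\int\|a-g\|^2=\nu A$. By
\eqref{eq:pasta}, the first term is at least $\frac12(1-\nu)A-S/4-8$.

By the Hessian lower bound in (A1), the $i$th summand is at least
\[
 \eta(1-\tau_i)\bigl(\rho'_i\langle g_i,D_i\rangle
 -\tfrac12\eta(\rho'_i)^2\|D_i\|^2\bigr).
\]
The factor $\rho'_i$ is independent of the other quantities here, with mean one
and second moment at most two. Also,
\[
 2\langle g_i,D_i\rangle=\|D_i\|^2+\|g_i\|^2-\|g_{i-1}\|^2,
 \qquad
 \sum_i(1-\tau_i)\bigl(\|g_i\|^2-\|g_{i-1}\|^2\bigr)=\int\|g\|^2\ge0 .
\]
The second term is therefore at least $(\frac12-\eta)S$. Together,
\begin{equation}\label{eq:gain}
 \E\jmath\ge\tfrac12(1-\nu)A+(\tfrac14-\eta)S-\kappa .
\end{equation}
In particular $A\le3J$.

\emph{Step 3: An upper bound on the energy.} The $D_i$ telescope, so
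$b-a=\eta(g+M)$ with $M(r):=\sum_{\tau_i\le r}(\rho'_i-1)D_i$. The summands of
$M$ are orthogonal, which gives $\E\int\|M\|^2=\nu S/\eta\le S$. Hence
\begin{equation}\label{eq:ba}
 (1+1/\eta)\,\E\!\int\|b-a\|^2\le2\eta(1+\eta)(A+S)\le3\eta(A+S).
\end{equation}
From $\|b\|^2\le(1+\eta)\|a\|^2+(1+1/\eta)\|b-a\|^2$ we obtain
\begin{equation}\label{eq:energy}
 k\le\tfrac12A+3\eta A+\tfrac32\eta S .
\end{equation}

\emph{Step 4: The gain cannot exceed the energy.} For every measurable
$F\ge0$,
\begin{equation}\label{eq:girsanov}
 \E\Bigl[F(X_1)\exp\Bigl(-\!\int\langle b,dW\rangle
 -\tfrac12\!\int\|b\|^2\Bigr)\Bigr]\le\int F\,d\gamma .
\end{equation}
Indeed, if the adapted drift $b$ is set to zero once its norm exceeds a fixed
level, Girsanov's theorem gives equality for the resulting endpoint. Each path
of $b$ is bounded, so Fatou's lemma gives \eqref{eq:girsanov} as the level
grows. Taking $F=e^{\varphi}$ and applying Jensen's inequality yields
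$\E\varphi(X_1)-\log\int e^\varphi d\gamma\le k$. The choice $\varphi=\psi$
gives $\E\jmath\le k$. The supremum over bounded $\varphi$ gives the bound on
relative entropy.

Finally, subtracting \eqref{eq:gain} from \eqref{eq:energy} gives
$k-\E\jmath\le4\eta A-(\frac14-\frac52\eta)S+\kappa$. Since $\eta\le1/25$ and
$A\le3J$, this proves \eqref{eq:squeeze}.
\end{proof}

\begin{lemma}\label{lem:cost} (Cost of one step.)
The number $N_t$ of evaluations at the step satisfies
\[
 \E(N_t-2\jmath)_+\le C\Xi,\qquad
 \Xi:=\epsilon J+\kappa\ell/\epsilon+\ell^3\epsilon^{-4}.
\]
\end{lemma}

\begin{proof}
Call a nonnegative random variable \emph{negligible} if its mean is at most
$C\Xi$. We show that $N_t$ is at most $2\jmath$ plus a negligible variable. Let
$(m_i,K_i)$ and $(m'_i,K'_i)$ be the lengths and counts in the two calls at
review $i$. Then
\[
 N_t\le(1+3n_0)I+\sum_iK_i+2\sum_iK'_i .
\]

\emph{Pilot probes.} The clock runs for time $2\ell$ on the logarithmic scale,
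so $\E I\le2\ell\lambda=8\ell/\eta$. The first term has mean at most
$C\ell/\eta^2=C\ell^3\epsilon^{-4}$, and $I/\epsilon$ is negligible as well. By
Lemma~\ref{lem:recombine}(ii), every call satisfies
\begin{equation}\label{eq:excess}
 \E[(K-m^2)_+\mid m]\le\epsilon m^2+4/\epsilon .
\end{equation}

\emph{Corrections.} We have $s_i\ge(1-\tau_i)(1-e^{-\omega-E_{i+1}})$, and
$E_{i+1}$ is independent of $(\tau_i,D_i,\rho'_i)$. Using
$1/(1-e^{-x})\le1+1/x$ and splitting at $E_{i+1}=1/\lambda$,
\[
 \E\frac1{1-e^{-\omega-E_{i+1}}}
 \le1+\lambda+\lambda\log(1+G^2)\le5\lambda\ell .
\]
Since $(m'_i)^2=(\rho'_i)^2\eta^2(1-\tau_i)^2\|D_i\|^2/(\epsilon s_i)$, it
follows from \eqref{eq:squeeze} that
\[
 \E\sum_i(m'_i)^2\le\frac{10\eta\lambda\ell}{\epsilon}S
 =\frac{40\ell}{\epsilon}S\le C\bigl(\epsilon J+\kappa\ell/\epsilon\bigr).
\]
By \eqref{eq:excess}, $\sum_iK'_i$ is negligible.

\emph{Main calls.} We have $\sum_im_i^2=(1-2\epsilon)^{-1}\int\|a\|^2$ and
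$\E\int\|a\|^2\le6J$. By \eqref{eq:excess}, $\sum_iK_i$ is at most
$\int\|a\|^2$ plus a negligible variable. Lemma~\ref{lem:energy} bounds each of
$k$, $A$, and $S$ by $C(J+\kappa)$. So \eqref{eq:ba} and the inequality
$\|a\|^2\le(1+\eta)\|b\|^2+(1+1/\eta)\|b-a\|^2$ show that $\int\|a\|^2$ is at
most $\int\|b\|^2$ plus a negligible variable. Now write
\[
 \int\|b\|^2=2\jmath+2V-2\!\int\langle b,dW\rangle,
 \qquad
 V:=\int\langle b,dW\rangle+\tfrac12\!\int\|b\|^2-\jmath .
\]
By \eqref{eq:girsanov}, $\E V_-\le\E e^{-V}\le1$. Thus
$\E V_+\le k-\E\jmath+1$, and $V_+$ is negligible by \eqref{eq:squeeze}.
Finally, $\E|\int\langle b,dW\rangle|\le\sqrt{2k}\le\epsilon k+1/\epsilon\le C\Xi$.
\end{proof}

\subsection{From Probes to Function Evaluations}

\begin{lemma}\label{lem:fd} (Finite differences.)
Fix $(d,T,G,H,\epsilon)$. The run with exact probes and the run that uses
\eqref{eq:fd} can be coupled so that $(\xi^*,N_1,\ldots,N_T)$ agree with
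probability tending to one as $h\to0$. The convergence is uniform over
verifiers satisfying (A1). In both runs, the second moments of $N$ and
$\|\xi^*\|$ are bounded uniformly over these verifiers and over $h\le1$.
\end{lemma}

\begin{proof}
In this proof, constants and orders in probability may depend on the fixed
parameters. There are at most $T(1+2\ell/\omega)$ reviews, and
$s_i\ge G^{-2}(1-e^{-\omega})$. So in every call $\|\theta\|$ is bounded, and
by Taylor's theorem a probe along $z$ has error $O(h\|z\|^2)$. The lengths $m$
therefore have bounded moments of every order in both runs. The moment claim
follows from Lemma~\ref{lem:recombine}(ii) and
$\|\sum_j\Lambda_jz_j\|^2\le\sum_j\|z_j\|^2$.

Give the two runs the same clocks and the same draws of $y_1$. Suppose they
agree up to some review, and consider one of its calls. With common pilot
directions, the two lengths differ by $O_P(h)$. By
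Lemma~\ref{lem:recombine}(iii) and uniform continuity on compact sets, the two
pairs $(K,\vartheta)$ can be made equal with probability $1-o(1)$.

If $\|\theta\|\ge\sqrt h$, use common candidates. The two vectors $Y$ differ by
$O_P(h)$, and the exact one has norm $\|\theta\|\chi_K$ with $K\ge2$. The
weights, and hence the outputs, then differ by $O_P(\sqrt h)$. If
$\|\theta\|<\sqrt h$, both lengths tend to zero in probability. By
Lemma~\ref{lem:recombine}(iii), the joint law of the count and the output is
then within $o(1)$ in total variation of $\delta_2\otimes\gamma$ in both runs.

In either case, the calls can be coupled so that their counts agree with
probability $1-o(1)$ and their outputs differ by $o_P(1)$. The independent term
$\sqrt{\epsilon s_i}\,U''_i$ has variance bounded below. A maximal coupling of
this term makes the two values of $y_{i+1}$ equal with probability $1-o(1)$. A
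union bound over the reviews finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:inexact}]
By Lemma~\ref{lem:soft}, we may work under Assumption~\ref{asm:inexact}. Run
Algorithm~\ref{alg:opal} with $\epsilon/C_0$ in place of $\epsilon$, for a
large universal $C_0$. Suppose first that the probes are exact, and let $\mu$
be the output law. Let $\jmath_t$ and $\kappa_t$ be the quantities of
Appendix~\ref{app:step} at step $t$. Applying Lemmas~\ref{lem:energy}
and~\ref{lem:cost} conditionally on the history gives $\E\jmath_t\ge-\kappa_t$
and
\begin{equation}\label{eq:perstep}
 \E(N_t-2\jmath_t)_+\le\epsilon\,\E\jmath_t
 +C\kappa_t\ell/\epsilon+C\ell^3\epsilon^{-4}.
\end{equation}
Let $\tilde\iota:=\sum_t\jmath_t$, viewed as a function of $\xi$. Then
$d\tilde Q:=e^{\tilde\iota}dP$ is a probability law with conditional densities
$e^{\jmath_t}$. By Lemma~\ref{lem:energy}, the conditional relative entropy of
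$\mu$ from $\tilde Q$ at a step is at most $k-\E\jmath$. The chain rule and
\eqref{eq:squeeze} give
\begin{equation}\label{eq:chain}
 \KL(\mu\,\|\,\tilde Q)\le\epsilon\,\E\tilde\iota+2\sum_t\kappa_t .
\end{equation}
By \eqref{eq:root} and (A3), $|\tilde\iota-\beta f+\Psi_1(0,0)|\le\cE$.
Exponentiating and integrating against $P$ gives
$|\log Z_\beta-\Psi_1(0,0)|\le\cE$, and so $|\tilde\iota-\iota|\le2\cE$. Also
$\sum_t\kappa_t\le8T+2\cE$. Summing \eqref{eq:perstep} and using
\eqref{eq:chain} now proves the two bounds of Theorem~\ref{thm:inexact} for
exact probes. For the soft verifier, $\jmath_t=\iota_t$ and $\kappa_t=8$, which
gives Theorem~\ref{thm:main}(i) and~(ii), with $\Gamma\ge-8T$.

Now use finite differences. Each $|\jmath_t|$ is at most $G\|\xi_t\|$ plus a
constant depending on $(d,G)$. Similarly, $|\iota|$ is at most
$G\sum_t\|\xi_t\|$ plus a constant depending on $(d,T,G)$. By
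Lemma~\ref{lem:fd} and the Cauchy--Schwarz inequality, we can choose $h$ so
that each expectation in the two theorems changes by at most one, and the
output law is within $\zeta$ of $\mu$. These changes are absorbed into the
constants, and $\Gamma\ge-9T$ for the soft verifier.

It remains to prove the score bound. Let $x\ge0$ denote the argument of $R$.
Since $\E N-2\Gamma\le\E(N-2\iota)_+$, the cost bound implies $x\le\Gamma$. By
\eqref{eq:gibbs}, $\beta R(x)\le\log Z_\beta+\Gamma=\beta\,\E f(\xi^*)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
\emph{Part (i).} Let $\beta_j:=\bar\beta(1+\epsilon)^{-j}$ for $j\ge0$, keeping
$G$ fixed, and let $\Gamma_j$ be the corresponding value of $\Gamma$. By
\eqref{eq:gibbs}, run $j$ has expected score at least
$R(k)+(\Gamma_j-k)/\beta_j$. Put $k':=(1+\epsilon)k+9\epsilon T$. If
$\Gamma_0\le k'$, use $\bar\beta$; the score bound follows from
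$\Gamma_0\ge-9T$.

Otherwise, the moment bound in Lemma~\ref{lem:fd} gives $\Gamma_j\to0$, so
$\Gamma_j\le k'<\Gamma_{j-1}$ for some $j$. Randomize between these two runs so
that the mean of $\Gamma$ is $k'$. In each run $\Gamma+9T\ge0$ and
$1\le\beta_{j-1}/\beta\le1+\epsilon$. Hence
\[
 \beta_{j-1}\bigl(\E f(\xi^*)-R(k)\bigr)\ge(k'+9T)-(1+\epsilon)(k+9T)=0 .
\]
In both cases $\E N\le(2+\epsilon)k'+CT\ell^3\epsilon^{-4}$. Replacing
$\epsilon$ by $\epsilon/4$ gives the claim.

\emph{Part (ii).} Apply Theorem~\ref{thm:main} to $\bar f:=\min\{f-q,0\}$. Here
$Z_\beta\ge1/n$, so $\iota\le\log n$. Moreover,
$\beta\,\E\bar f(\xi^*)=\Gamma+\log Z_\beta\ge-9T-\log n$. Markov's inequality
gives $\Pr(f(\xi^*)<q-\delta)\le\alpha/2$. Next,
\[
 \E(N-2\log n)_+\le\epsilon\log n+CT\ell^3\epsilon^{-4}.
\]
Take $\epsilon=\min\{1,(T\ell^3/\log n)^{1/5}\}$. By Markov's inequality, $N$
exceeds the stated budget with probability at most $\alpha/2$. If the budget
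runs out, stop and return arbitrary noise.
\end{proof}

\section{Proofs of the Limits}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The function $f_w$ is $1$-Lipschitz with mean zero. Gaussian concentration
gives $\log Z_\beta\le\beta^2/2$, and so $R(k)\le\sqrt{2k}$ by
\eqref{eq:gibbs}. Shifting $\xi_1$ by $\sqrt{2k}\,w$ has relative entropy $k$,
and its expected score tends to $\sqrt{2k}$ because $\|\xi_1\|/\sqrt d\to1$ in
probability. Thus $R(k)\to\sqrt{2k}$.

By rotational invariance, the reply to a query at $t=1$ is a known function of
the query and $\langle w,y\rangle$. For $t>1$ it is a known function of the
query and $\langle w,\xi_1\rangle$. We may therefore give the procedure one
linear measurement of $w$ per query, and take the measured directions to be
orthonormal. Let $P_j$ be the projection onto the first $j$ directions, with
$P_j=I_d$ for $j\ge d$. Given the first $j$ replies and the internal
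randomness, $w-P_jw$ is uniform on a sphere in the orthogonal complement. Hence
the conditional mean of $w$ is $P_jw$, and the next measurement has conditional
second moment at most $1/(d-j)$. The successive measurements have the joint law
of the coordinates of a uniform unit vector.

\emph{Part (i).} Let $M=\lfloor d^{3/4}\rfloor$. Summing conditional second
moments gives $\E\|P_{\min\{N,M\}}w\|^2\le B/(d-M)$, and $\Pr(N>M)\le B/M$.
Since $\|\Pi\xi_1^*\|\le\sqrt d$,
\[
 \E f_w(\xi^*)=\E\langle P_Nw,\Pi\xi_1^*\rangle
 \le\sqrt{\frac{dB}{d-M}}+\frac{B\sqrt d}{M}\ \longrightarrow\ \sqrt B .
\]

\emph{Part (ii).} Treat the direction of $\xi_1^*$ as one more measurement.
Then $f_w(\xi^*)\le\sqrt d\,\|P_{B+1}w\|$. The law of $d\|P_{B+1}w\|^2$ does
not depend on the procedure and converges to $\chi^2_{B+1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bound is Corollary~\ref{cor:budget}(ii), in which
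$\ell=O(\log\log n)$. For the lower bound, rescale so that $L=1$. Take $f=f_w$
and $q=\Phi^{-1}(1-1/n)-1$, where $\Phi$ is the standard normal distribution
function. Under $P$, the law of $f_w$ tends to $\cN(0,1)$, so
$P(f_w\ge q)\ge1/n$ for large $d$. For large $n$, Theorem~\ref{thm:lower}(ii)
shows that a successful budget $B$ must satisfy
$\Pr(\chi^2_{B+1}\ge(q-\delta)^2)\ge1-\alpha$. Since
$(q-\delta)^2=(2+o(1))\log n$, Chebyshev's inequality forces
$B\ge(2-o(1))\log n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:selection}]
Let $\|\sigma\|^2=\sum_t\sigma_t^2$. Under $P$ the score has law
$\cN(0,\|\sigma\|^2)$, so $R(k)=\|\sigma\|\sqrt{2k}$. The $i$th draw changes
the partial score by $v_iZ_i$, where $v_i\ge0$ is determined by the past and
$Z_i\sim\cN(0,1)$ is independent of it. Along every complete path,
$\sum v_i^2=\|\sigma\|^2$. Hence, for any $x>0$,
\[
 f(\xi^*)-x\|\sigma\|^2=\sum_{i\text{ on the output path}}(v_iZ_i-xv_i^2)
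 \le\sum_{i\le N}(v_iZ_i-xv_i^2)_+ .
\]
Given the past, the $i$th term on the right has mean
$v_i\,\E(Z-xv_i)_+\le c_*/(2x)$. The event $\{i\le N\}$ is determined before
the draw, so $\E f(\xi^*)\le x\|\sigma\|^2+c_*B/(2x)$. Minimizing over $x$
gives $\|\sigma\|\sqrt{2c_*B}=R(c_*B)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Arnold(2006)]{arnold2006} D.~V. Arnold. Weighted multirecombination
evolution strategies. \emph{Theoretical Computer Science}, 361:18--37, 2006.
\bibitem[Cao et~al.(2026)]{cao2026} Y.~Cao, Y.~Tang, H.~Li, and Z.~Zheng.
Leveraging inference-time compute for diffusion models via global scheduling of
denoising trajectories. arXiv:2609.22867, 2026.
\bibitem[F\"ollmer(1985)]{follmer1985} H.~F\"ollmer. An entropy approach to the
time reversal of diffusion processes. In \emph{Stochastic Differential
Systems}, Springer, 1985.
\bibitem[Golowich et~al.(2026)]{golowich2026} N.~Golowich, F.~Chen, D.~Rohatgi,
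R.~Singhal, C.~Domingo-Enrich, D.~J. Foster, and A.~Krishnamurthy. Reject,
resample, repeat: Understanding parallel reasoning in language model inference.
arXiv:2603.07887, 2026.
\bibitem[Gopi et~al.(2022)]{gopi2022} S.~Gopi, Y.~T. Lee, and D.~Liu. Private
convex optimization via exponential mechanism. In \emph{COLT}, 2022.
\bibitem[Ho et~al.(2020)]{ho2020} J.~Ho, A.~Jain, and P.~Abbeel. Denoising
diffusion probabilistic models. In \emph{NeurIPS}, 2020.
\bibitem[Jeon and Tao(2026)]{jeon2026} K.~Jeon and M.~Tao. Imperfect verifiers,
exact targets: Inference-time scaling for continuous generation.
arXiv:2610.15281, 2026.
\bibitem[Lehec(2013)]{lehec2013} J.~Lehec. Representation formula for the
entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab.
Stat.}, 49:885--899, 2013.
\bibitem[Li et~al.(2024)]{li2024} X.~Li et~al. Derivative-free guidance in
continuous and discrete diffusion models with soft value-based decoding.
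arXiv:2408.08252, 2024.
\bibitem[Ma et~al.(2025)]{ma2025} N.~Ma et~al. Inference-time scaling for
diffusion models beyond scaling denoising steps. arXiv:2501.09732, 2025.
\bibitem[Popov(1980)]{popov1980} L.~D. Popov. A modification of the
Arrow--Hurwicz method for search of saddle points. \emph{Mathematical Notes},
28:845--848, 1980.
\bibitem[Ramesh and Mardani(2025)]{ramesh2025} V.~Ramesh and M.~Mardani.
Test-time scaling of diffusion models via noise trajectory search.
arXiv:2506.03164, 2025.
\bibitem[Rechenberg(1973)]{rechenberg1973} I.~Rechenberg.
\emph{Evolutionsstrategie}. Frommann-Holzboog, 1973.
\bibitem[Rohatgi et~al.(2025)]{rohatgi2025} D.~Rohatgi, A.~Shetty, D.~Saless,
Y.~Li, A.~Moitra, A.~Risteski, and D.~J. Foster. Taming imperfect process
verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
\bibitem[Shen and Lee(2019)]{shen2019} R.~Shen and Y.~T. Lee. The randomized
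midpoint method for log-concave sampling. In \emph{NeurIPS}, 2019.
\bibitem[Singhal et~al.(2025)]{singhal2025} R.~Singhal et~al. A general
framework for inference-time scaling and steering of diffusion models.
arXiv:2501.06848, 2025.
\bibitem[Song et~al.(2021)]{song2021} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma,
A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through
stochastic differential equations. In \emph{ICLR}, 2021.
\bibitem[Vence-Nogueira(2026)]{vence2026} R.~Vence-Nogueira. The dimension-free
query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
\bibitem[Wolff(1982)]{wolff1982} R.~W. Wolff. Poisson arrivals see time
averages. \emph{Operations Research}, 30:223--231, 1982.
\bibitem[Yeh et~al.(2025)]{yeh2025} P.-H. Yeh, K.-H. Lee, and J.-C. Chen.
Training-free diffusion model alignment with sampling demons. In \emph{ICLR},
2025. arXiv:2410.05760.
\bibitem[Zhu et~al.(2026)]{zhu2026} Y.~Zhu, C.~Wang, M.~Chen, and Y.~Lu. Stein
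guidance without gradients: Discretization uniform diffusion inference time
scaling beyond particle SMC. arXiv:2611.28654, 2026.
\end{thebibliography}

\end{document}
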